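\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ts}{\mathfrak{T}}   \newcommand{\Cs}{\mathfrak{C}}
\newcommand{\GT}{\mathbf{G}_{\Ts}} \newcommand{\GC}{\mathbf{G}_{\Cs}}
\newcommand{\om}{\boldsymbol{\omega}} \newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\bXi}{\boldsymbol{\Xi}}   \newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\mC}{\mathbf{C}} \newcommand{\mD}{\mathbf{D}}
\newcommand{\mH}{\mathbf{H}} \newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}} \newcommand{\mP}{\mathbf{P}}
\newcommand{\mS}{\mathbf{S}} \newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}} \newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}} \newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}} \newcommand{\mZ}{\mathbf{Z}}
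\newcommand{\x}{\mathbf{x}}  \newcommand{\y}{\mathbf{y}}
\newcommand{\cE}{\mathcal{E}} \newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}} \newcommand{\cL}{\mathcal{L}}
\newcommand{\sv}{\mathfrak{s}} \newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\st}{st}     \DeclareMathOperator{\drop}{drop}
\DeclareMathOperator{\tr}{tr}     \DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Approximating Weighted Tree Automata\\ at a Cost Independent of the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted tree automaton (WTA) can be approximately minimized using the singular
value decomposition of its infinite Hankel matrix. Rabusseau, Balle and Cohen
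compute this decomposition by an iteration that can be arbitrarily slow, even with
two states. We prove that under their hypothesis, for any real weights,
$2n+2+\lceil\log_2(4n+\ln(1/\eps))\rceil$ steps of Newton's method determine all
singular values of an $n$-state WTA to relative accuracy $\eps$. This count is
optimal for the method up to a constant factor. We also show that the decomposition
exists exactly when the function computed by the WTA lies in $\ell^p$ for some
$p<2$, and we extend the bound to this whole class. Finally, we prove that the
squared $\ell^2$ error of the minimization, summed over all trees, is at most the
sum of the squares of the discarded singular values.
\end{abstract}

\section{Introduction}

Weighted tree automata (WTA) assign real numbers to trees, and they include the
probabilistic context-free grammars (PCFG) used in statistical parsing. The cost of
parsing grows with the number of states, so one would like to replace a large
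automaton by a small one that computes almost the same function. \citet{rbc} do
this with a canonical form, the singular value tree automaton (SVTA), which encodes
the SVD of the infinite Hankel matrix. Their main result concerns the computation
of this form. For a minimal WTA whose function is strongly convergent, they
approximate the two Gram matrices that determine the SVD with error $O(\rho^k)$
after $k$ iterations. Both $\rho<1$ and the hidden constant depend on the weights,
and already with two states the number of iterations needed for one correct digit
is unbounded.

In this paper we remove the dependence on the weights. Under the same hypothesis,
$k$ steps of Newton's method give both Gram matrices with \emph{relative} error at
most
\[
\exp\bigl(4n-2^{\,k-2n-2}\bigr)
\]
in the positive semidefinite order, where $n$ is the number of states. The weights
may have any sign and magnitude, and no spectral gap or condition number enters.
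The SVD of the infinite matrix is thereby reduced to decompositions of $n\times n$
matrices, in a number of arithmetic operations polynomial in $n$, the size of the
alphabet and $\log\log(1/\eps)$.

The iteration itself is known, and our contribution is the bound. The closest work
is that of \citet{br}, who proposed Newton's method for computing the SVTA and
related its iterates to sets of trees. To our knowledge, the convergence guarantees
available for this problem all involve constants that depend on the automaton.
Explicit bounds exist for polynomial systems with nonnegative coefficients. There
Newton's method can need exponentially many steps \citep{ekl-lfp,sey}. For
probabilistic systems, which include the equation for the tree Gram matrix of a
PCFG, \citet{esy} obtain bounds on the additive error that depend polynomially on
the bit size of the coefficients. Our proof starts from the description of Newton
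iterates by Strahler numbers, due to Esparza, Kiefer and Luttenberger
\citep[see][]{ekl-npa,pss}. \citet{ls} used it to prove a combinatorial estimate of
a shape similar to ours: after about $n+k$ steps, all coefficients of the
commutative ambiguity series of a grammar that are below $2^{2^k}$ are exact. The
new observation here is that the Gram matrices are sums of \emph{squares}, whereas
the hypothesis controls \emph{first} powers. In a suitable basis the spare factor
is doubly exponentially small in the Strahler number, uniformly over all automata.

We also improve the guarantee for the minimization itself. The error bounds of
\citet{rbc} grow exponentially with the size of the tree. We prove a sharp bound on
the $\ell^2$ error over all trees, of the form given for automata on strings by
\citet{bpp}. The proof adapts the projection argument of \citet{grasedyck} for the
hierarchical SVD of a finite tensor. For comparison, the recent bound of
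\citet{redmann} for the related problem of truncating quadratic bilinear systems
also involves the retained singular values.

Section~\ref{sec:svd} determines when the SVD exists. Section~\ref{sec:algorithm}
contains the main theorem, Section~\ref{sec:bounds} the error bounds, and
Section~\ref{sec:examples} the examples showing that these results are close to
optimal. The longer proofs are collected in the appendix.

\subsection{Notation}

We mostly keep the notation of \citet{rbc}. Vectors and matrices are set in bold,
$\mI$ is the identity matrix, and $\otimes$ is the Kronecker product. The symbol
$\norm{\cdot}$ stands for the Euclidean or operator norm, and $\norm{\cdot}_F$ for
the Frobenius norm. We write $\mX\preceq\mY$ if $\mY-\mX$ is positive semidefinite.
Calligraphic letters denote linear maps on symmetric matrices. For such a map
$\cL$, the spectral radius is $\rho(\cL)$ and the adjoint for the trace inner
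product is $\cL^*$. Arithmetic is exact, and each operation has unit cost.

\section{Weighted Tree Automata and the SVD of Their Hankel Matrices}
\label{sec:svd}

We first fix the terminology and recall the canonical form of \citet{rbc}. We then
characterize the functions that have one.

\subsection{Trees, Contexts and Automata}

Let $\Ts$ be the set of full binary trees with leaves labelled in a finite alphabet
$\Sigma$, and let $|t|$ be the total number of nodes of $t$. A \emph{context} is a
tree in which exactly one leaf carries a placeholder $*$, and $\Cs$ is the set of
contexts. Substituting a tree or context $t$ for $*$ in $c$ gives $c[t]$. The
distance from the root of $c$ to $*$ is $\drop(c)$. The $\drop(c)$ subtrees that
hang off this path are the \emph{side trees} of $c$.

The \emph{Strahler number} of a leaf is $0$. For $t=(t_1,t_2)$ it is
$\st(t)=\st(t_1)+1$ if $\st(t_1)=\st(t_2)$, and $\st(t)=\max\{\st(t_1),\st(t_2)\}$
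otherwise.

A WTA with $n\ge1$ states is a tuple
$A=\langle\al,\mT,\{\om_\sigma\}_{\sigma\in\Sigma}\rangle$, where
$\al,\om_\sigma\in\R^n$ and the transition tensor is written as a matrix
$\mT\in\R^{n\times n^2}$. It computes $f(t)=\al^\top\om(t)$, where
\[
\om(\sigma)=\om_\sigma,\qquad \om((t_1,t_2))=\mT(\om(t_1)\otimes\om(t_2)).
\]
Such functions are called \emph{rational}, and $A$ is \emph{minimal} if no WTA with
fewer states computes $f$. We exclude $f=0$. Contexts act by the matrices
$\bXi(*)=\mI$, $\bXi((c,t))=\mT(\bXi(c)\otimes\om(t))$ and
$\bXi((t,c))=\mT(\om(t)\otimes\bXi(c))$. They satisfy $\om(c[t])=\bXi(c)\om(t)$ and
$\bXi(c[c'])=\bXi(c)\bXi(c')$. We put $\al(c)=\bXi(c)^\top\al$. A change of basis
by an invertible matrix $\mZ$ gives the \emph{conjugate} automaton $A^{\mZ}$. It
computes the same function, and its vectors are $\mZ^{-1}\om(t)$ and
$\mZ^\top\al(c)$.

\subsection{Existence of the Singular Value Tree Automaton}

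The \emph{Hankel matrix} $\mH_f\in\R^{\Cs\times\Ts}$ has entries $f(c[t])$. It
factors as $\mP\mS$, where $\mP$ has rows $\al(c)^\top$ and $\mS$ has columns
$\om(t)$. If $A$ is minimal then $\mH_f$ has rank $n$ \citep{bl}, so the vectors
$\al(c)$ span $\R^n$, and so do the vectors $\om(t)$.

An SVD is a factorization $\mH_f=\mU\mD\mV^\top$ with
$\mU^\top\mU=\mV^\top\mV=\mI$ and $\mD=\diag(\sv_1,\dots,\sv_n)$, where
$\sv_1\ge\dots\ge\sv_n>0$. A matrix of finite rank has an SVD if and only if its
Frobenius norm is finite. A tree $t$ can be written as $c[t']$ in exactly $|t|$
ways, so
\begin{equation}\label{eq:frob}
\norm{\mH_f}_F^2=\sum_{t\in\Ts}|t|f(t)^2 .
\end{equation}
When $A$ is minimal and the SVD exists, the \emph{Gram matrices}
\[
\GT=\sum_{t\in\Ts}\om(t)\om(t)^\top,\qquad \GC=\sum_{c\in\Cs}\al(c)\al(c)^\top
\]
are finite and positive definite, and the $\sv_i^2$ are the eigenvalues of $\GC\GT$
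\citep[Lemma~1]{rbc}. An \emph{SVTA} is a conjugate of $A$ for which
$\GT=\GC=\mD$.

\citet{rbc} show that the SVD exists if $f$ is \emph{strongly convergent}, meaning
that $\sum_t|t||f(t)|<\infty$. Write $f\in\ell^p$ if $\sum_t|f(t)|^p<\infty$. These
spaces give an exact criterion.

\begin{theorem}\label{thm:exist}
The Hankel matrix of a rational function $f$ has an SVD if and only if $f\in\ell^p$
for some $1\le p<2$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:exist}.
\end{proof}

Strongly convergent functions lie in $\ell^1$. So does the function of every PCFG,
even when its expected tree size is infinite. For strings the criterion is
$f\in\ell^2$ \citep{bpp}, but Section~\ref{sec:examples} shows that this is not
enough for trees.

\section{Computing the SVTA in a Uniform Number of Steps}\label{sec:algorithm}

To compute an SVTA it suffices to compute the two Gram matrices. For symmetric
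$n\times n$ matrices define
\begin{gather*}
Q(\mX,\mY)=\mT(\mX\otimes\mY)\mT^\top,\qquad
F(\mX)=\sum_{\sigma\in\Sigma}\om_\sigma\om_\sigma^\top+Q(\mX,\mX),\\
\cE_{\mX}(\mY)=Q(\mX,\mY)+Q(\mY,\mX).
\end{gather*}
Kronecker products of positive semidefinite matrices are positive semidefinite, so
on such matrices all three expressions are monotone in each argument. Splitting
trees at the root gives $F(\GT)=\GT$, and $\cE_\mX$ is the derivative of $F$ at
$\mX$. \citet{rbc} iterate $\mX\leftarrow F(\mX)$ and then solve a linear system
for $\GC$. Algorithm~\ref{alg} keeps their last step and, following \citet{br},
replaces the iteration by Newton's method.

\begin{algorithm}
\caption{\texttt{NewtonGramMatrices}}\label{alg}
\begin{algorithmic}
\REQUIRE A minimal WTA $A$ whose Hankel matrix has an SVD, and an integer $k\ge0$
\ENSURE Approximations $\mX_k$ of $\GT$ and $\mC_k$ of $\GC$
\STATE $\mX_0\leftarrow\mathbf 0$
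\FOR{$j=0,\dots,k-1$}
\STATE $\mX_{j+1}\leftarrow\mX_j+(\id-\cE_{\mX_j})^{-1}(F(\mX_j)-\mX_j)$
\ENDFOR
\STATE $\mC_k\leftarrow(\id-\cE_{\mX_k}^*)^{-1}(\al\al^\top)$
\RETURN $\mX_k,\mC_k$
\end{algorithmic}
\end{algorithm}

An input that is not minimal can first be minimized in polynomially many operations
\citep{kmw}. The next theorem is our main result. Its case $p=1$ covers every
automaton to which Theorems~4 and~5 of \citet{rbc} apply.

\begin{theorem}\label{thm:main}
Let $A$ be a minimal WTA with $n$ states computing $f\in\ell^p$, where $1\le p<2$.
All inverses in Algorithm~\ref{alg} exist, and for every $k\ge0$,
\[
(1-\eps_k)\GT\preceq\mX_k\preceq\GT,\qquad
(1-\eps_k)\GC\preceq\mC_k\preceq\GC,
\]
where $\eps_k=\exp\bigl(4n-(2-p)\,2^{\,k-2n-2}\bigr)$. In particular,
$\eps_k\le\eps$ holds for a given $0<\eps<1$ when
\begin{equation}\label{eq:k}
k=2n+2+\Bigl\lceil\log_2\frac{4n+\ln(1/\eps)}{2-p}\Bigr\rceil .
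\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

One evaluation of $Q$ costs $O(n^4)$ operations if the modes are contracted one at
a time. Each step can therefore form and solve its linear system, which has at most
$n^2$ unknowns, in $O(n^6)$ operations. For $f\in\ell^1$ the total is
\[
O\bigl(n^2|\Sigma|+n^7+n^6\log\log(1/\eps)\bigr).
\]

Because the error is relative, it passes to every singular value, however small.
Suppose $\eps_k\le\eps<1$. Then $\mX_k$ and $\mC_k$ are positive definite.
Algorithm~1 of \citet{rbc} finds, by two eigendecompositions and one SVD of order
$n$, a matrix $\mZ$ with
\[
\mZ^\top\mC_k\mZ=\mZ^{-1}\mX_k\mZ^{-\top}=\tilde\mD
=\diag(\tilde\sv_1,\dots,\tilde\sv_n),\qquad \tilde\sv_1\ge\dots\ge\tilde\sv_n>0.
\]
We call $A^\mZ$ the \emph{computed SVTA}.

\begin{corollary}\label{cor:svd}
We have $(1-\eps)\sv_i\le\tilde\sv_i\le\sv_i$ for all $i$. Moreover, the matrices
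$\tilde\mU=\mP\mZ\tilde\mD^{-1/2}$ and
$\tilde\mV=\mS^\top\mZ^{-\top}\tilde\mD^{-1/2}$ satisfy
$\mH_f=\tilde\mU\tilde\mD\tilde\mV^\top$ exactly, and both
$\tilde\mU^\top\tilde\mU$ and $\tilde\mV^\top\tilde\mV$ lie between $\mI$ and
$(1-\eps)^{-1}\mI$.
\end{corollary}
\begin{proof}
The $\tilde\sv_i^2$ are the eigenvalues of $\mC_k\mX_k$. A product $\mC\mX$ of
positive definite matrices is similar to both $\mX^{1/2}\mC\mX^{1/2}$ and
$\mC^{1/2}\mX\mC^{1/2}$, so its ordered eigenvalues are monotone in each factor.
This gives the first claim. The second follows from $\mP^\top\mP=\GC$,
$\mS\mS^\top=\GT$ and Theorem~\ref{thm:main}.
\end{proof}

\section{A Global Error Bound for SVTA Truncation}\label{sec:bounds}

The \emph{truncation} of a WTA to $\hat n<n$ states is obtained by deleting every
weight that involves a state $i>\hat n$. For an SVTA, Theorem~7 of \citet{rbc}
bounds the resulting error on a tree with $M$ internal nodes by roughly
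$n^{2M}\sv_{\hat n+1}$. It bounds the total error on trees with fewer than $M$
internal nodes by roughly $(4|\Sigma|n^2)^M\sv_{\hat n+1}$. In fact the error is
not amplified as it passes through the tree.

\begin{theorem}\label{thm:trunc}
If $\hat f$ is computed by the truncation to $\hat n$ states of an SVTA for $f$,
then
\[
\norm{f-\hat f}_2^2=\sum_{t\in\Ts}\bigl(f(t)-\hat f(t)\bigr)^2
\le\sum_{i>\hat n}\sv_i^2 .
\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:trunc}.
\end{proof}

Thus $|f(t)-\hat f(t)|\le\sqrt{n-\hat n}\,\sv_{\hat n+1}$ for trees of every size.
By Cauchy--Schwarz, the total error on trees with fewer than $M$ internal nodes is
at most $(4|\Sigma|)^{M/2}\sqrt{n-\hat n}\,\sv_{\hat n+1}$.

Theorem~\ref{thm:trunc} assumes an exact SVTA. After a slight damping of the
weights, it extends to the automaton that the algorithm actually produces.

\begin{theorem}\label{thm:computed}
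In the setting of Theorem~\ref{thm:main}, let $\eps_k\le\eps<1$. Truncate the
computed SVTA to $\hat n$ states, and multiply its transition weights and its
vectors $\om_\sigma$ by $\sqrt{1-\eps}$. The function $\hat f$ of the resulting WTA
satisfies
\[
\norm{f-\hat f}_2\le\Bigl(\sum_{i>\hat n}\sv_i^2\Bigr)^{1/2}
+\sqrt\eps\,\norm{\mH_f}_F .
\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:computed}.
\end{proof}

\section{Examples}\label{sec:examples}

We now test the bounds on automata for which the relevant quantities can be
computed by hand. Here $\mT(i,j,l)$ is the weight for parent state $i$ and child
states $j,l$. Weights that are not listed are zero.

\subsection{Speed of Convergence}

\paragraph{The fixed-point iteration.}
Take two states, $\al=\om_a=\mathbf e_1$, $\om_b=\mathbf e_2$ and
$\mT(1,1,2)=\theta\in(0,1)$. Then $f$ equals $\theta^m$ on the tree
$(\cdots((a,b),b),\dots,b)$ with $m$ letters $b$, and vanishes elsewhere. This WTA
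is minimal and strongly convergent, with
\begin{equation}\label{eq:comb}
\GT=\diag\Bigl(\frac1{1-\theta^2},\,1\Bigr),\qquad
\GC=\diag\Bigl(\frac1{1-\theta^2},\,\frac{\theta^2}{(1-\theta^2)^2}\Bigr).
\end{equation}
The matrix $F^k(\mathbf 0)$ sums the trees of depth less than $k$, so its relative
error in $\GT(1,1)$ is $\theta^{2k}$. As $\theta\to1$, the number of iterations
needed is unbounded.

\paragraph{Dependence on $n$ and $\eps$.}
Take $\om_a=\mathbf e_1$, $\al=\mathbf e_n$, $\mT(i+1,i,i)=1$ for $i<n$, and
$\mT(n,n,n)=1/8$. The support of $f$ consists of the binary trees whose leaves have
been replaced by perfect trees of depth $n-1$. The value is $8^{-m}$, where $m$ is
the number of internal nodes before the replacement. There are at most $4^m$ such
trees, so $f$ is strongly convergent. Every $\mathbf e_i$ occurs both as an
$\om(t)$ and as an $\al(c)$, so the WTA is minimal. We have
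$\GT(n,n)=32-8\sqrt{15}<2$.

By Lemma~\ref{lem:newton} in the appendix, $\mX_k(n,n)=0$ for $k<n$, and $\mX_k$
always omits the perfect tree of depth $k$. For $k\ge n$ this tree has
$m=2^{k-n+1}-1$, so the relative error is at least $64^{-2^{k-n+1}}$. Reaching
accuracy $\eps<1$ therefore requires
\[
k\ge n+\log_2\log_2(1/\eps)-4,
\]
and for $p=1$ the count \eqref{eq:k} is asymptotically within a factor two of the
truth. Moreover, $m$ arithmetic operations on a fixed set of rational numbers
produce fractions with $2^{O(m)}$ digits. Since $\GT(n,n)$ is a quadratic
irrational, Liouville's inequality shows that any algorithm of this kind needs
$\Omega(\log\log(1/\eps))$ operations.

\paragraph{Dependence on $p$.}
Take one state, $\al=\om_a=1$ and $\mT=\theta=4^{-1/p}$. The Catalan numbers
satisfy $\sum_m\mathrm{Cat}_m4^{-m}=2$, so $f\in\ell^p$. For $p=2$ the series
\eqref{eq:frob} diverges and there is no SVD. For $p<2$ we have $\GC=d^{-1/2}$,
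where $d=1-4\theta^2\le(2-p)\ln4$. The numbers $u_k=1-2\theta^2\mX_k$ satisfy
$u_0=1$ and $u_{k+1}=(u_k+d/u_k)/2\ge u_k/2$. Hence $\mC_k=1/u_k\le2^k$, and
relative error $1/2$ requires $k\ge\frac12\log_2\frac1{2-p}-2$.

\subsection{Truncation Error}

For the automaton in \eqref{eq:comb}, the second singular value is
$\sv_2=\theta/(1-\theta^2)$. Truncation to one state gives the indicator function
of the leaf $a$, with squared error $\theta^2/(1-\theta^2)=(1-\theta^2)\sv_2^2$.
Letting $\theta\to0$ shows that the constant $1$ in Theorem~\ref{thm:trunc} is
optimal.

No other minimization method has a constant below $1/2$. Let $f((a_i,a_i))=1$ for
$m\ge2$ letters $a_i$, and $f=0$ elsewhere. The singular values are $\sqrt m$ and
$m$ copies of $\sqrt2$, so the bound equals $2(m+1-\hat n)$ for $\hat n\ge1$. If
$g$ is computed by any WTA with $\hat n$ states, the matrix with entries
$g((a_i,a_j))$ has rank at most $\hat n$. Therefore
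$\norm{f-g}_2^2\ge m-\hat n$, and we can let $m\to\infty$.

\section{Conclusion}

For an absolutely summable rational function, the number of Newton steps needed to
obtain the SVD of its Hankel matrix is bounded in terms of the rank and the
relative accuracy alone. Truncating the result gives an approximation whose
$\ell^2$ error is controlled by the discarded singular values. Our bounds count
exact arithmetic operations, and we make no claim about rounding errors or bit
complexity. It also remains open whether the term $2n$ in \eqref{eq:k} can be
lowered to $n$.

\appendix

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

We begin with an identity that holds for any WTA with finite $\GT$. If
$\mX=\sum_t\lambda(t)\om(t)\om(t)^\top$ with $0\le\lambda(t)\le1$, then
\begin{equation}\label{eq:expand}
\cE_\mX^{\,d}(\mY)=\sum_{c:\,\drop(c)=d}\lambda(c)\,\bXi(c)\mY\bXi(c)^\top,
\end{equation}
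where $\lambda(c)$ is the product of $\lambda(t)$ over the side trees of $c$. For
$d=1$ this is the definition of $\cE_\mX$. The general case follows because a
context of drop $d$ is a unique composition of $d$ contexts of drop one.

The next lemma is the source of the uniformity in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:weights}
Let $A$ be a WTA with $n$ states and $\GT=\mI$.
\begin{enumerate}
\item[(i)] Every tree satisfies $\norm{\om(t)}\le1$. If $t_1,\dots,t_m$ occur as
disjoint subtrees of $t$, then $\norm{\om(t)}\le\prod_i\norm{\om(t_i)}$.
\item[(ii)] If $\st(t)\ge k\ge n$, then $\norm{\om(t)}\le\exp(-2^{k-n-2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\om(t)\om(t)^\top\preceq\GT=\mI$ and
$\mT\mT^\top=Q(\mI,\mI)\preceq F(\mI)=\mI$. Thus $\norm{\om(t)}\le1$ and
$\norm{\om((t',t''))}\le\norm{\om(t')}\norm{\om(t'')}$. The claim follows by
induction on $t$.

(ii) A tree of Strahler number at least $j+1$ has two disjoint proper subtrees of
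Strahler number at least $j$. By (i) and induction on $k$, it is therefore enough
to treat $k=n$. We may assume $\om(t)\ne\mathbf 0$, and we write
$\norm{\om(t)}=e^{-u}$ with $u\ge0$. Starting from $t_0=t$, pass $n$ times to the
one of these two subtrees whose vector is longer. This gives distinct trees
$t_0,\dots,t_n$ with $\st(t_j)\ge n-j$, and by (i)
\[
\norm{\om(t_j)}^2\ge\exp(-2^{1-j}u)\ge1-2^{1-j}u .
\]
Summing, $n=\tr\GT\ge\sum_{j=0}^n\norm{\om(t_j)}^2\ge n+1-4u$. Hence $u\ge1/4$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $A$ be a minimal WTA computing $f\in\ell^p$, where $1\le p\le2$. Then $\GT$ is
finite and positive definite, and $\sum_t|t|\norm{\om(t)}^q<\infty$ for every
$q>p$.
\end{lemma}
\begin{proof}
Choose contexts $c_1,\dots,c_n$ and trees $t_1,\dots,t_n$ such that $\{\al(c_i)\}$
and $\{\om(t_j)\}$ are bases of $\R^n$. Since $\al(c_i)^\top\om(t)=f(c_i[t])$ and
$t\mapsto c_i[t]$ is injective, we have $\sum_t\norm{\om(t)}^p<\infty$. So $\GT$ is
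finite, and it is positive definite by minimality. The remaining claim is invariant
under conjugation, so we assume $\GT=\mI$.

By summability, $\om(t)\to\mathbf 0$ as the depth of $t$ tends to infinity. Since
$\bXi(c)\om(t_j)=\om(c[t_j])$, there is a $d\ge1$ such that
$\norm{\bXi(c)}\le1/e$ whenever $\drop(c)=d$. Cutting a longest branch into pieces
of length $d$ shows that a tree of depth $h$ has
$\norm{\om(t)}\le e^{-\lfloor h/d\rfloor}$. Together with
Lemma~\ref{lem:weights}(ii), this shows that if $\norm{\om(t)}=e^{-u}$, then
\[
h\le d(u+1),\qquad \st(t)\le n+2+\log_2(u+1).
\]

A tree of depth at most $h$ and Strahler number $s$ has at most $(h+1)^s$ leaves.
This follows by induction on $s$: for $s\ge1$ the nodes of Strahler number $s$ form
a path, from which hang at most $h+1$ subtrees of smaller Strahler number.
Consequently $\ln|t|=O(\ln^2(u+2))$, with a constant depending on $A$. Thus
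$|t|\norm{\om(t)}^{q-p}=|t|e^{-(q-p)u}$ is bounded, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Let $A$ be a minimal WTA for $f$. If $f\in\ell^p$ with $p<2$, then
Lemma~\ref{lem:moment} with $q=2$ shows that \eqref{eq:frob} is finite.

Conversely, suppose $\norm{\mH_f}_F<\infty$. Then $f\in\ell^2$, so $\GT$ is finite.
With $c_i$ and $t_j$ as above, $\al(c_i)^\top\bXi(c)\om(t_j)=\mH_f(c_i[c],t_j)$.
The map $c\mapsto c_i[c]$ is injective, so
\begin{equation}\label{eq:xi}
\sum_{c\in\Cs}\norm{\bXi(c)}^2<\infty .
\end{equation}
By \eqref{eq:expand}, the matrix $\mW=\sum_c\bXi(c)\bXi(c)^\top$ satisfies
$\mW=\mI+\cE_{\GT}(\mW)$. For $\mY=\GT+\eta\mW$ we get
$\mY-F(\mY)=\eta\mI-\eta^2Q(\mW,\mW)$, which is positive definite for small
$\eta>0$. Hence $zF(\mY)\preceq\mY$ for some $z>1$.

The $h$th iterate of $zF$ from $\mathbf 0$ is the sum of
$z^{|t|}\om(t)\om(t)^\top$ over the trees of depth less than $h$. By monotonicity
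it is at most $\mY$, so $b=\sum_tz^{|t|}f(t)^2$ is finite. There are at most
$(4|\Sigma|)^m$ trees with $m$ nodes, and H\"older's inequality gives
\[
\sum_{|t|=m}|f(t)|^p\le(4|\Sigma|)^{m(1-p/2)}\,(bz^{-m})^{p/2}.
\]
This is summable over $m$ when $p<2$ is close enough to $2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first identify the trees and contexts that the iterates sum
(Lemma~\ref{lem:newton}). The omitted ones are generated by a linear map whose
spectral radius is uniformly small (Lemma~\ref{lem:radius}). We then turn this
spectral bound into relative bounds, using Lemma~\ref{lem:nil} for trees and the
Cayley--Hamilton theorem for contexts.

Throughout, $A$ satisfies the hypotheses of the theorem. By
Theorem~\ref{thm:exist} and its proof, \eqref{eq:xi} holds. Let $\Cs_k$ be the set
of contexts whose side trees all have Strahler number less than $k$, and put
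\[
\Del_k=\sum_{\st(t)\ge k}\om(t)\om(t)^\top,\qquad
\cR_k(\mY)=\sum_{c\in\Cs_k}\bXi(c)\mY\bXi(c)^\top,\qquad
\cM_k=\cR_k\circ\cE_{\Del_k}.
\]
Part (i) of the next lemma is the known description of Newton iterates
\citep{ekl-npa,pss,br}. We include a proof for our setting.

\begin{lemma}\label{lem:newton}
The inverses in Algorithm~\ref{alg} exist, and for all $k,m\ge0$:
\begin{enumerate}
\item[(i)] $\mX_k=\GT-\Del_k$ and $\mC_k=\sum_{c\in\Cs_k}\al(c)\al(c)^\top$;
\item[(ii)] $\cM_k(\Del_k)\preceq2\Del_k$ and $\Del_{k+m}\preceq\cM_k^m(\Del_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a tree \emph{big} if its Strahler number is at least $k$. Let
$\st(t)\ge k+1$. Start at the root of $t$ and descend to the big child for as long
as exactly one child is big. The Strahler number does not change during this
descent, and a node of Strahler number at least $k+1$ always has a big child. So we
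stop at a node with two big children:
\begin{equation}\label{eq:split}
t=c[(t_1,t_2)],\qquad c\in\Cs_k,\quad t_1,t_2\text{ big},\quad
\st((t_1,t_2))=\st(t).
\end{equation}
This decomposition is unique, and every tree of this form has Strahler number at
least $k+1$. Therefore
\begin{equation}\label{eq:rec}
\Del_{k+1}=\cR_k\bigl(Q(\Del_k,\Del_k)\bigr).
\end{equation}

(i) We have $\mX_0=\mathbf 0=\GT-\Del_0$. Suppose $\mX_k=\GT-\Del_k$. By
\eqref{eq:expand} and \eqref{eq:xi}, the series $\sum_d\cE_{\mX_k}^{\,d}$ converges
to $\cR_k$. Thus $\cR_k=(\id-\cE_{\mX_k})^{-1}$, and taking adjoints gives the
formula for $\mC_k$. Expanding $\mX_k+\Del_k=F(\mX_k+\Del_k)$ gives
\[
(\id-\cE_{\mX_k})(\Del_k)=F(\mX_k)-\mX_k+Q(\Del_k,\Del_k).
\]
Apply $\cR_k$ and use \eqref{eq:rec}. The result is
$\Del_k=\mX_{k+1}-\mX_k+\Del_{k+1}$, which completes the induction.

(ii) By \eqref{eq:rec}, $\cM_k(\Del_k)=2\Del_{k+1}\preceq2\Del_k$. If
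$\st(t)\ge k+m+1$, then one of $t_1,t_2$ in \eqref{eq:split} has Strahler number at
least $k+m$, and the other is big. So $\om(t)\om(t)^\top$ occurs in the expansion
of $\cM_k(\Del_{k+m})$, all of whose terms are positive semidefinite. Hence
$\Del_{k+m+1}\preceq\cM_k(\Del_{k+m})$, and we conclude by induction on $m$.
\end{proof}

By (i), the inequalities of Theorem~\ref{thm:main} are invariant under conjugation.
For the rest of this appendix we assume $\GT=\mI$.

\begin{lemma}\label{lem:radius}
For $k\ge n$ we have $\rho(\cM_k)\le\exp\bigl(-(2-p)2^{k-n-2}\bigr)$.
\end{lemma}
\begin{proof}
Put $w=\exp(-2^{k-n-2})$ and fix $p<q<2$. For $m\ge1$, the matrix $\cM_k^m(\mY)$ is
the sum of $\bXi(c)\mY\bXi(c)^\top$ over the contexts $c$ that have exactly $m$ big
side trees, one of which is the sibling of $*$. Each such context occurs once. For
such a $c$ and any tree $t$, Lemma~\ref{lem:weights} gives
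$\norm{\om(c[t])}\le w^m$. Since $\mI=\sum_t\om(t)\om(t)^\top$, and each tree $t'$
equals $c[t]$ for at most $|t'|$ pairs,
\[
\tr\cM_k^m(\mI)=\sum_{c}\sum_t\norm{\om(c[t])}^2
\le w^{(2-q)m}\sum_{t'\in\Ts}|t'|\norm{\om(t')}^q .
\]
The last sum is finite by Lemma~\ref{lem:moment}. Because $\cM_k$ preserves the
order $\preceq$, we have $\norm{\cM_k^m(\mY)}\le\norm{\mY}\tr\cM_k^m(\mI)$ for
every symmetric $\mY$. Taking $m$th roots eliminates the constant that depends on
$A$, and gives $\rho(\cM_k)\le w^{2-q}$. Now let $q$ decrease to $p$.
\end{proof}

The following lemma is a version, for completely positive maps, of an inequality of
\citet{bochi} on the joint spectral radius.

\begin{lemma}\label{lem:nil}
Let $\cL(\mY)=\sum_a\mK_a\mY\mK_a^\top$, where $\mK_a\in\R^{n\times n}$ and
$\sum_a\norm{\mK_a}^2<\infty$. If $\mU\succeq\mathbf 0$ and $\cL(\mU)\preceq\mU$,
then $\cL^n(\mU)\preceq4n^3\rho(\cL)\,\mU$.
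\end{lemma}
\begin{proof}
Since $\mK_a\mU\mK_a^\top\preceq\mU$, each $\mK_a$ preserves the range of $\mU$.
Restricting to this range does not increase the spectral radius. After a change of
basis we may therefore assume $\mU=\mI$, with matrices of order at most $n$.

For a family $K=(\mK_a)$ put $\norm K=\norm{\sum_a\mK_a\mK_a^\top}^{1/2}$, the
operator norm of the block row formed by its members. The product family
$KK'=(\mK_a\mK'_b)_{a,b}$ satisfies $\norm{KK'}\le\norm K\norm{K'}$. Our hypothesis
is $\norm K\le1$, and $\norm{\cL^n(\mI)}=\norm{K^n}^2$.

Let $\lambda>\rho(\cL)$. The positive definite matrix
$\mW=\sum_{d\ge0}\lambda^{-d}\cL^d(\mI)$ satisfies $\cL(\mW)\preceq\lambda\mW$.
After an orthogonal change of basis, $\mW$ is diagonal with entries
$w_1\le w_2\le\cdots$. The $i$th diagonal entry of the inequality reads
$\sum_{a,j}\mK_a(i,j)^2w_j\le\lambda w_i$, and so
\[
\sum_a\sum_{j\ge i}\mK_a(i,j)^2\le\lambda .
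\]
Write $K=K_-+K_+$, where $K_-$ consists of the strictly lower triangular parts.
Then $\norm{K_+}\le\beta:=\sqrt{n\lambda}$, $\norm{K_-}\le1+\beta$ and $K_-^n=0$.
Telescoping gives
\[
\norm{K^n}=\Bigl\|\sum_{j=0}^{n-1}K^{n-1-j}K_+K_-^j\Bigr\|
\le\sum_{j=0}^{n-1}\beta(1+\beta)^j\le e^{n\beta}-1 .
\]
If $n\beta\le1$, the right side is at most $2n\beta$. Otherwise
$\norm{K^n}\le1\le2n\beta$. In both cases $\norm{K^n}^2\le4n^3\lambda$, and we let
$\lambda$ decrease to $\rho(\cL)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:newton} gives $\mathbf 0\preceq\mX_k\preceq\GT$ and
$\mathbf 0\preceq\mC_k\preceq\GC$. We may thus assume $\eps_k<1$, which forces
$k>2n$. Put
\[
j=k-n,\qquad r=\exp\bigl(-(2-p)2^{j-n-2}\bigr),\qquad \delta=2^{n+1}n^3r .
\]
Since $2^{n+2}n^5\le e^{4n}$, we have $2n^2\delta\le\eps_k<1$. In particular
$\delta<1$ and $r<1/(3n^2)$.

\emph{Trees.} By Lemmas~\ref{lem:newton}(ii) and~\ref{lem:radius}, we can apply
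Lemma~\ref{lem:nil} to $\cL=\cM_j/2$ and $\mU=\Del_j$, with $\rho(\cL)\le r/2$.
This yields
\begin{equation}\label{eq:trees}
\Del_k\preceq\cM_j^n(\Del_j)\preceq2^n\cdot4n^3\cdot\frac r2\,\Del_j
=\delta\Del_j .
\end{equation}
As $\Del_j\preceq\GT$ and $\delta\le\eps_k$, the bound for $\mX_k$ follows.

\emph{Contexts.} Let $b(c)$ be the number of side trees of $c$ with Strahler number
at least $j$. Fix $\x\in\R^n$ and put
\[
h_m=\sum_{c:\,b(c)=m}(\al(c)^\top\x)^2
=\al^\top\cM_j^m\bigl(\cR_j(\x\x^\top)\bigr)\al,
\qquad \tau_l=\sum_{m\ge l}h_m .
\]
Then $\tau_0=\x^\top\GC\x$. By \eqref{eq:trees},
$\mX_k\succeq\mX':=\mX_j+(1-\delta)\Del_j$. Monotonicity and \eqref{eq:expand} give
\[
\x^\top\mC_k\x=\sum_{d\ge0}\al^\top\cE_{\mX_k}^{\,d}(\x\x^\top)\al
\ge\sum_{d\ge0}\al^\top\cE_{\mX'}^{\,d}(\x\x^\top)\al
=\sum_{m\ge0}(1-\delta)^mh_m .
\]
Since $(1-\delta)^m\ge1-m\delta$, it follows that
\begin{equation}\label{eq:ctx}
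\x^\top\mC_k\x\ge\tau_0-\delta\sum_{m\ge0}mh_m .
\end{equation}

The map $\cM_j$ acts on a space of dimension $N=n(n+1)/2\le n^2$, and its
eigenvalues have modulus at most $r$. The $h_m$ are nonnegative, so the
Cayley--Hamilton theorem gives $h_m\le\sum_{i=1}^N\binom Nir^ih_{m-i}$ for
$m\ge N$. Summing over $m\ge l+N$, for any $l\ge0$, we get
\[
\tau_{l+N}\le\bigl((1+r)^N-1\bigr)\tau_l\le(e^{1/3}-1)\tau_l\le\tau_l/2 .
\]
Hence $\sum_mmh_m=\sum_{l\ge1}\tau_l\le2N\tau_0$. By \eqref{eq:ctx},
\[
\x^\top\mC_k\x\ge(1-2n^2\delta)\tau_0\ge(1-\eps_k)\,\x^\top\GC\x . \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:trunc}}\label{app:trunc}

An SVTA has $\GT=\GC=\diag(\sv_1,\dots,\sv_n)$, so the theorem is a special case of
the following statement. The successive projections in its proof follow
\citet{grasedyck}. Here they act on trees of all shapes at once.

\begin{proposition}\label{prop:trunc}
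Let $A$ be a WTA computing $f$, not necessarily minimal. Suppose that both Gram
matrices are finite and that $\GT$ is diagonal and positive definite. Then the
function $\hat f$ of its truncation to $\hat n$ states satisfies
\[
\norm{f-\hat f}_2^2\le\sum_{i>\hat n}\GT(i,i)\,\GC(i,i).
\]
\end{proposition}
\begin{proof}
Conjugation by a diagonal matrix changes neither $\hat f$ nor the bound, so we
assume $\GT=\mS\mS^\top=\mI$. Let $\bPi\in\R^{n\times n}$ be the orthogonal
projection onto the first $\hat n$ coordinates. Then $\pi=\mS^\top\bPi\mS$ is an
orthogonal projection on $\ell^2(\Ts)$. It sends the function
$t\mapsto\y^\top\om(t)$ to $t\mapsto\y^\top\bPi\om(t)$.

Identify the position of a node with a word over $\{\text{left},\text{right}\}$,
and list all positions $v_1,v_2,\dots$ by nondecreasing length. Let $f_j(t)$ be the
value obtained by evaluating $A$ on $t$ while multiplying the state vector by
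$\bPi$ at each of the positions $v_1,\dots,v_j$ that occurs in $t$. Then $f_0=f$,
and for each $t$ we have $f_j(t)=\hat f(t)$ for all large $j$.

Let $\Cs(v_j)$ be the set of contexts with $*$ at position $v_j$. The trees that
have a node at $v_j$ are partitioned into the sets $\{c[t]:t\in\Ts\}$ with
$c\in\Cs(v_j)$, each of which is a copy of $\Ts$. Let $\pi_j$ act as $\pi$ on each
copy, and as the identity on the remaining trees. It is an orthogonal projection on
$\ell^2(\Ts)$.

None of $v_1,\dots,v_{j-1}$ lies at or below $v_j$. So for each $c\in\Cs(v_j)$
there is a vector $\y_c$, independent of $t$, with
$f_{j-1}(c[t])=\y_c^\top\om(t)$ and $f_j(c[t])=\y_c^\top\bPi\om(t)$. On trees
without a node at $v_j$, the functions $f_{j-1}$ and $f_j$ agree. Thus
$f_j=\pi_jf_{j-1}$, and by orthogonality
\[
\norm{f-f_j}_2^2=\norm{f-\pi_jf}_2^2+\norm{\pi_j(f-f_{j-1})}_2^2
\le\norm{f-\pi_jf}_2^2+\norm{f-f_{j-1}}_2^2 .
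\]
Since $f(c[t])=\al(c)^\top\om(t)$ and $\GT=\mI$, we have
$\norm{f-\pi_jf}_2^2=\sum_{c\in\Cs(v_j)}\norm{(\mI-\bPi)\al(c)}^2$. The sets
$\Cs(v_j)$ partition $\Cs$, so for every $j$,
\[
\norm{f-f_j}_2^2\le\sum_{c\in\Cs}\norm{(\mI-\bPi)\al(c)}^2
=\sum_{i>\hat n}\GC(i,i).
\]
Fatou's lemma gives the same bound for the pointwise limit $\hat f$.
\end{proof}

\section{Proof of Theorem~\ref{thm:computed}}\label{app:computed}

We enlarge the alphabet so that $\mX_k$ becomes the exact Gram matrix of the damped
automaton, and then apply Proposition~\ref{prop:trunc}.

\begin{proof}
Work in the basis of the computed SVTA, where $\mX:=\mX_k$ and $\mC_k$ both equal
$\tilde\mD$. Put $\gamma=1-\eps$. By Theorem~\ref{thm:main},
$\gamma F(\mX)\preceq\gamma F(\GT)=\gamma\GT\preceq\mX$. We can therefore write
$\mX-\gamma F(\mX)=\sum_{i=1}^n\y_i\y_i^\top$.

Let $A'$ be obtained by multiplying $\mT$ and all $\om_\sigma$ by $\sqrt\gamma$,
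and by adding $n$ new letters with vectors $\y_1,\dots,\y_n$. Its fixed-point map
is $\mY\mapsto\gamma F(\mY)+\mX-\gamma F(\mX)$, which fixes $\mX$. The iterates of
this map from $\mathbf 0$ stay below $\mX$ and increase to the tree Gram matrix
$\GT'$ of $A'$. So $\GT'$ is a fixed point with $\GT'\preceq\mX$, and
\[
\mathbf 0\preceq\mX-\GT'
=\gamma Q(\mX,\mX-\GT')+\gamma Q(\mX-\GT',\GT')\preceq\cE_\mX(\mX-\GT').
\]
The proof of Lemma~\ref{lem:newton} shows that $\cE_\mX^{\,d}\to0$, so iterating
this inequality gives $\GT'=\mX$. By \eqref{eq:expand} applied to $A'$, its context
Gram matrix is
\[
\GC'=\sum_{d\ge0}\gamma^d(\cE_\mX^*)^d(\al\al^\top)\preceq\mC_k .
\]

On trees over $\Sigma$, the automaton $A'$ computes $g(t)=\gamma^{|t|/2}f(t)$, and
its truncation computes $\hat f$. Apply Proposition~\ref{prop:trunc} to $A'$ and
discard the trees that contain a new letter. With Corollary~\ref{cor:svd}, this
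gives
\[
\norm{g-\hat f}_2^2\le\sum_{i>\hat n}\tilde\sv_i^2\le\sum_{i>\hat n}\sv_i^2 .
\]
Finally, $(1-\gamma^{|t|/2})^2\le1-\gamma^{|t|}\le\eps|t|$, so
$\norm{f-g}_2^2\le\eps\norm{\mH_f}_F^2$ by \eqref{eq:frob}. The triangle inequality
completes the proof.
\end{proof}

\end{document}
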